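# Probability Floors for Almost-Sure and Positive Winning of Stochastic Parity Games: How Slowly Can Permissiveness Fade?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permissive controller keeps its moves available, but to win it may have to make some of them increasingly unlikely. We ask how slowly this can happen. A strategy *respects the floor* $(\varepsilon_t)$ if at time $t$ it gives every available edge probability at least $\varepsilon_t$. We consider finite turn-based stochastic parity games and nonincreasing floors bounded by the reciprocal of the maximum out-degree. For both almost-sure and positive winning, we prove that each vertex has an exponent $\kappa$, which is either infinite or an integer no larger than the number of the controller's vertices. A winning strategy that respects the floor exists if and only if $\kappa=\infty$ or $\sum_t\varepsilon_t^\kappa<\infty$. The exponent is given by a min–max formula over nested end components. Computing it reduces to solving parity games, and solving parity games reduces to computing it in deterministic co-Büchi games. Finally, we exhibit games with arbitrarily large exponent in which every winning strategy template requires $\sum_t\varepsilon_t<\infty$.

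**Keywords:** stochastic game, parity game, strategy template, permissive controller, cooling schedule

## 1. Introduction

Stochastic games model a controller that faces both an adversary and chance. In many applications the controller should keep its options open while it wins, so that it can explore or serve objectives that arrive later. *Strategy templates* address this need. They describe many winning strategies at once through prohibited edges, live-groups, and co-live edges, the last of which may be used only finitely often.

Phalakarn, Pruekprasert, and Hasuo [1] carried templates over to stochastic games and proposed a randomized procedure for extracting strategies from them. The procedure keeps every co-live edge available and multiplies its weight by a constant $\alpha<1$ after each use. They compare strategies by the sets of paths whose moves all have positive probability. This comparison does not distinguish an edge offered with probability $2^{-t}$ at time $t$ from one offered with probability $t^{-1/10}$, which suggests the following question.

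> *How much probability can a winning strategy keep on every edge as time passes?*

If a single bad move can do damage, the Borel–Cantelli lemmas suggest that the probabilities must be summable. However, the controller may be able to stay several bad moves away from damage, and to approach it only on rare occasions when the objective requires this. The adversary, in turn, influences how often each vertex is visited. We show that the outcome of this contest is captured by one integer.

### 1.1. Related Works

Permissive strategies for parity games were studied by Bernet et al. [2]. Templates are due to Anand et al. [3, 4]. Subsequent work includes concurrent templates [5] and certificates for stochastic parity games [6]. Closest to the extraction of [1] are the shields of [7], which reweight a randomized policy according to a template and set small probabilities to zero. To our knowledge, the slowest decay compatible with winning has not been determined before.

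For uncontrolled Markov chains, conditions on the summability of a power of a small parameter are classical in simulated annealing, through the work of Hajek [8], Tsitsiklis [9], and Connors and Kumar [10]. Our main theorem is a law of this kind for two players with history-dependent strategies and a parity objective. Its necessity half is a pathwise form of the balance of recurrence orders in [10].

Resilience against adversarial disturbances is also related. Neider et al. [11] count tolerable disturbances in deterministic games. Grover et al. [12] measure their number or frequency in stochastic safety and reachability games. A vanishing, non-summable floor can force infinitely many deviations with frequency zero, so these measures do not separate such floors. Huang et al. [13] tolerate bursts of $k$ faults under safety objectives, and their nested recovery regions resemble the towers below.

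Three further ideas are borrowed. Serving a parity objective at increasingly rare times comes from mean-payoff parity games [14]. Letting a player announce an index that determines a priority recalls Lehtinen's register games [15]. The induction in Lemma 11 is the edge-splitting method of Gimbert and Zielonka [16].

### 1.2. Contributions

All results concern finite games with parity objectives and floors as in Definition 5.

1. We define two exponents, one for each winning criterion, using towers of end components. We show that they limit the floors a winning strategy can respect. (Sect. 3)
2. We construct finite stochastic parity games that detect these towers. (Sect. 4)
3. We extract strategies that meet the limit. This gives our main result, a necessary and sufficient condition on the floor (Theorem 15). (Sect. 5)
4. We give explicit reductions in both directions between computing the exponents and solving deterministic parity games. (Sect. 6)
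5. We show that the limit cannot always be met by following a winning template, or by using only the time and the current vertex. (Sect. 7)

## 2. Preliminaries

### 2.1. Stochastic Games

A *stochastic game* (SG) $G=(V,E,(V_\square,V_\bigcirc,V_\triangle))$ is a finite directed graph whose vertices are divided among players Even, Odd, and Random. Every vertex has a successor. We write $E(S)$ for the set of successors of vertices in $S$, and $\Delta$ for the maximum out-degree.

The owner of the current vertex moves a token along an edge, producing a path $v_0v_1\ldots$. Random moves uniformly. A *strategy* of Even or Odd maps each history ending at one of that player's vertices to a distribution on its successors. It is *positional* if it always picks one fixed successor at each vertex. For a positional strategy $\tau$, the game $G[\tau]$ keeps only the edges chosen by $\tau$ at that player's vertices.

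We fix a priority function $p:V\to\{0,\ldots,d\}$. A vertex or priority *recurs* if it occurs infinitely often. Even's objective $\varphi$ is that the least recurring priority is even, and Odd's is $\neg\varphi$. A strategy is *almost-sure* (resp. *positive*) *winning* from $v$ if, against every opposing strategy, its player's objective holds with probability one (resp. positive probability). Co-Büchi objectives are the case of priorities $1$ and $2$.

**Theorem 1 ([17]).** *For either player, $V$ splits into the vertices from which that player wins almost surely and those from which the opponent wins positively. Each has one positional strategy that does so from all of its part. The partition and the strategies can be found by solving a deterministic parity game that is $O(d+1)$ times larger and has $O(d+1)$ priorities.*

### 2.2. Strategy Templates

A *template* $T=(P,\mathbb L,C)$ consists of sets $P$ and $C$ of Even's edges and a family $\mathbb L$ of such sets. A path satisfies $\psi_T$ if the following hold:

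- it uses no edge of $P$;
- it uses edges of $C$ only finitely often;
- for each $L\in\mathbb L$, if the source of some edge of $L$ recurs, then some edge of $L$ is used infinitely often.

As in [1], $T$ is *almost-sure* (resp. *positive*) *winning* if $\Pr[\psi_T]=1$ implies $\Pr[\varphi]=1$ (resp. $\Pr[\varphi]>0$). This must hold for all pairs of strategies and all initial vertices from which Even wins in that sense.

### 2.3. End Components

An *end component* (EC) is a set $S\subseteq V$ that induces a strongly connected graph with at least one edge and satisfies $E(S\cap V_\triangle)\subseteq S$. It is *even* or *odd* according to its least priority. It is *bottom* if $E(S)\subseteq S$.

We use Lévy's extension of the Borel–Cantelli lemmas.

**Theorem 2 (see [18]).** *If random variables $X_t\in[0,1]$ are adapted to a filtration $(\mathcal F_t)$, then almost surely $\sum_tX_t$ and $\sum_t\mathbb E[X_t\mid\mathcal F_{t-1}]$ both converge or both diverge.*

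In particular, the recurring vertices of a play almost surely form an EC. We also need two elementary facts.

**Lemma 3.** *Let $H\subseteq E$ satisfy the following conditions.*

- *(a) For each $U\subseteq V$, if no edge of $H$ leaves $U$, then no edge of $H$ enters $U$.*
- *(b) A Random vertex with an outgoing edge in $H$ has all its outgoing edges in $H$.*

*Then every edge of $H$ lies within a strongly connected component of $(V,H)$, and each component containing an edge is an EC.*

*Proof.* For $(u,w)\in H$, let $U$ be the set reachable from $w$ in $(V,H)$. Condition (a) gives $u\in U$, which proves the first claim. The second follows from the first and (b). ∎

A *run* is a random path, finite or infinite, that continues from each Random vertex to a uniformly chosen successor, conditionally on its past. At other vertices it may move or stop arbitrarily.

**Lemma 4.** *If no vertex of $F\subseteq V$ lies in an EC, then there is a constant $K$ such that every run visits $F$ at most $K$ times in expectation.*

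*Proof.* Otherwise there is a sequence of runs, each truncated at a finite time, whose expected numbers of visits to $F$ tend to infinity. Pass to a subsequence along which the expected number of uses of each edge either stays bounded or tends to infinity. Let $H$ contain the edges of the second kind.

The numbers of times a path enters and leaves a set differ by at most one, so condition (a) of Lemma 3 holds. The edges out of a Random vertex have equal expected counts, so (b) holds. Some edge of $H$ ends in $F$. Hence a vertex of $F$ lies in an EC, a contradiction. ∎

## 3. Floors and Towers

**Definition 5 (Floor).** A *floor* is a sequence $\varepsilon$ with $1/\Delta\ge\varepsilon_0\ge\varepsilon_1\ge\cdots>0$. A strategy $\sigma$ of Even *respects* $\varepsilon$ if
$$\sigma(v_0\ldots v_t)(w)\ge\varepsilon_t\qquad\text{whenever } v_t\in V_\square \text{ and } (v_t,w)\in E.$$

The bound $1/\Delta$ ensures that the uniform strategy respects every floor. Edges that should be prohibited outright are deleted beforehand. For example, one may first restrict $G$ to Even's almost-sure winning set.

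**Definition 6 (Tower).** Let $\tau$ be a positional strategy of Odd. A *tower of height $k+1$* in $G[\tau]$ is a sequence $S_0\supseteq S_1\supseteq\cdots\supseteq S_k$ of ECs of $G[\tau]$ such that $S_0$ is even and, in $G[\tau]$,
$$E(S_j)\subseteq S_{j-1}\qquad(1\le j\le k).$$
The tower is *reachable* from $v$ if $S_0$ is reachable from $v$ in $G[\tau]$.

Intuitively, Even can wait in any $S_j$, and an unintended move costs her at most one level. Only $S_0$ has to be even.

**Definition 7 (Exponents).** With $\tau$ ranging over Odd's positional strategies and $\sup\emptyset=0$, let
$$\kappa(v)=\min_\tau\ \sup\{h: \text{a tower of height } h \text{ is reachable from } v \text{ in } G[\tau]\},$$
$$\kappa^*(v)=\min\{\kappa(w): w\text{ is reachable from } v\text{ in } G\}.$$

**Proposition 8.** *The supremum in Definition 7 is infinite if an even bottom EC is reachable from $v$ in $G[\tau]$, and is at most $|V_\square|$ otherwise.*

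*Proof.* Repeating an even bottom EC gives towers of every height. Now take a tower in which $S_0$ is not bottom. Since $S_0$ is strongly connected, no $S_j$ is bottom. An edge leaving $S_j$ starts at a vertex of Even, and for $j<k$ this vertex is outside $S_{j+1}$. This gives $k+1$ distinct vertices of Even. ∎

**Example.** For $h\ge1$, the *ladder* $\Gamma_h$ is the following game, where $u_{h+1}$ means $x$.

| Vertex | Owner | Priority | Successors |
|---|---|---|---|
| $u_i$ $(1\le i\le h)$ | Even | 2 | $o,\ u_{i+1}$ |
| $x$ | Odd | 1 | $o$ |
| $o$ | Odd | 2 | $u_1,\ g$ |
| $g$ | Odd | 0 | $u_1,\ldots,u_h$ |

Every path reaches $o$. If $\tau(o)=g$, the unique bottom EC is even. If $\tau(o)=u_1$, it is odd, and the sets $S_j=\{o,u_1,\ldots,u_{h-j}\}$ for $0\le j<h$ form a tower. Hence $\kappa=\kappa^*=h=|V_\square|$ at every vertex.

We now show that winning under a slowly decaying floor forces tall towers to exist.

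**Theorem 9.** *Let $k\ge0$, and let $\varepsilon$ be a floor with $\sum_t\varepsilon_t^k=\infty$. If a strategy respecting $\varepsilon$ is positive winning from $v$, then $\kappa(v)>k$. If it is almost-sure winning from $v$, then $\kappa^*(v)>k$.*

*Proof.* Fix a positional strategy $\tau$ of Odd and work in $G[\tau]$. Given a path, call a vertex or edge *$j$-heavy* if the sum of $\varepsilon_t^j$ over the times $t$ at which it is used diverges. At time $t$, every edge out of the current vertex has conditional probability at least $\varepsilon_t$. At a Random vertex this probability is at least $1/\Delta$. By Theorem 2, the following hold almost surely for all $j\le k$.

1. Every edge out of a $j$-heavy Random vertex is $j$-heavy.
2. If $j\ge1$, every edge out of a $j$-heavy vertex is $(j-1)$-heavy.

Since $\varphi$ has positive probability, some path from $v$ satisfies $\varphi$ and both properties. Let $H_j$ be its set of $j$-heavy edges, so that $H_0\supseteq\cdots\supseteq H_k$.

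The steps that enter and leave a set $U$ alternate, and the weights $\varepsilon_t^j\le1$ are nonincreasing. Thus the total weights of entering and leaving steps differ by at most one at all times. Together with property 1, this shows that Lemma 3 applies to each $H_j$.

As $\sum_t\varepsilon_t^k=\infty$, the set $H_k$ contains an edge. Let $S_j$ be the component of $(V,H_j)$ containing that edge. These are nested ECs, and no edge of $H_j$ leaves $S_j$. For $j\ge1$, each vertex of $S_j$ is $j$-heavy. By property 2 its outgoing edges lie in $H_{j-1}$, so they end in $S_{j-1}$. Finally, $S_0$ is the set of recurring vertices and is therefore even. We have found a reachable tower of height $k+1$ for every $\tau$, so $\kappa(v)>k$.

For the second claim, take a path of length $n$ from $v$ to any reachable vertex $w$. If Odd follows this path, it occurs with positive probability. Even's continuation is therefore almost-sure winning from $w$, and it respects the floor $(\varepsilon_{n+t})_t$. The first claim gives $\kappa(w)>k$. ∎

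## 4. Level Games

Towers describe what Even can do against one known positional strategy. To handle arbitrary strategies, we construct a finite game in which Odd controls Even's unintended moves.

**Definition 10 (Level Game).** Let $k\ge0$, and let $D$ be the least even number greater than $d$. The SG $\Lambda_k(G)$ is played in rounds. A round starts at a vertex $\langle v,m\rangle$, where $v\in V$ and $m\in\{0,\ldots,d\}$ is a register.

1. Odd may call a *check*. A check emits priority $m$ and then sets $m\gets d$.
2. The token moves to a vertex $[v,m]$, which belongs to the owner of $v$.
   - If $v\in V_\square$, Even announces a *level* $j\in\{0,\ldots,k\}$ and a successor $w$ of $v$. If $j\ge1$, Odd may declare a *slip* and replace $w$ by any successor of $v$.
   - Otherwise the owner chooses $w$ as in $G$. The round has level $j=k$ and no slip.
3. The round emits priority $D+g$, where its *grade* is
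$$g=\begin{cases}2j-2&\text{after a slip},\\ 2j+1&\text{if there is no slip and } j<k,\\ 2k&\text{if there is no slip and } j=k.\end{cases}$$
The next round starts at $\langle w,\min(m,p(v))\rangle$.

Emitting a priority means passing through an auxiliary vertex with that priority. All other vertices have priority $D+2k$.

The game has $O((d+1)(k+1)|E|)$ vertices. Its register holds the least priority seen since the last check. Consequently, Even wins a play exactly in the following cases:

- there are infinitely many checks, and the underlying path of $G$ satisfies $\varphi$;
- there are finitely many checks, and the least recurring grade is even.

Neither case depends on the initial register, so we may speak of winning $\Lambda_k(G)$ from $v\in V$. Let $Z_k\subseteq V$ be the set from which Odd wins $\Lambda_k(G)$ almost surely.

**Lemma 11.** *If $G[\tau]$ contains a tower of height $k+1$ for every positional strategy $\tau$ of Odd, then Even wins $\Lambda_k(G)$ almost surely from some $v\in V$.*

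*Proof.* We use induction on the number of edges.

*Case 1: every vertex of Odd in $G$ has one successor.* Take a tower $S_0,\ldots,S_k$ and a vertex $y$ of least priority in $S_0$. For $v\in S_0$, let $\ell(v)=\max\{j:v\in S_j\}$. Even starts at $y$ and plays as follows.

- After a check, she announces level $0$ and chooses uniformly among the successors in $S_0$, until the token reaches $y$.
- At all other times, at a vertex $v$, she announces level $\ell(v)$ and chooses uniformly among the successors in $S_{\ell(v)}$.

The play stays in $S_0$, and almost surely each check is followed by a visit to $y$. So Even wins almost every play with infinitely many checks.

With finitely many checks, she almost surely uses only the second rule from some time on. Let $j$ be the least value of $\ell$ on recurring vertices. If $j=k$, no odd grade recurs, and she wins. If $j<k$, every recurring odd grade is at least $2j+1$. She then wins provided that slips of level at most $j+1$ occur infinitely often, since their grades are even and at most $2j$.

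Suppose instead that these slips stop. Afterwards the play cannot leave $S_{j+1}$, so by the choice of $j$ it never enters $S_{j+1}$. It is thus eventually a uniform random walk in the strongly connected set $S_j$ that avoids $S_{j+1}$ forever. This has probability zero.

*Case 2: some vertex $z$ of Odd has several successors.* Split its outgoing edges into nonempty sets $E_1$ and $E_2$. Let $G_i$ keep only $E_i$ at $z$. Both games satisfy the hypothesis. By induction, the set $A_i\subseteq V$ from which Even wins $\Lambda_k(G_i)$ almost surely is nonempty.

Let $\theta_i$ be her positional almost-sure winning strategy from Theorem 1. Plays from $A_i$ that follow $\theta_i$ stay over $A_i$. Every EC they can reach in $\Lambda_k(G_i)[\theta_i]$ is even, because Odd could stay in it and make all its vertices recur.

If $z\notin A_i$ for some $i$, then $\theta_i$ avoids $z$ from $A_i$ and also wins in $\Lambda_k(G)$. Otherwise Even starts at $z$ and maintains two simulated plays. Each stretch of rounds from one visit to $z$ up to the next is appended to play $i$ if it begins with an edge of $E_i$. A round of play $i$ receives a check if Odd has called one since the previous round of play $i$, counting the current round. Even moves as $\theta_i$ prescribes in the current simulated play.

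By Theorem 2, almost surely the recurring vertices of each infinite simulated play form an EC, so Even wins that play. If the real play has infinitely many checks, so does each infinite simulated play, and its underlying path satisfies $\varphi$. If the real play has finitely many checks, so does each simulated play, and each infinite one has an even least recurring grade. In either case, the value that decides the real play is the minimum of one or two even numbers. ∎

**Theorem 12.** *If $\kappa(v)>k$, then $v\notin Z_k$.*

*Proof.* Suppose $v\in Z_k$. Odd's almost-sure winning strategy keeps the underlying path in $Z_k$. Even can force any of her edges by announcing level $0$. Hence all successors of Even and Random vertices of $Z_k$ lie in $Z_k$, and each Odd vertex of $Z_k$ has a successor there.

Thus $Z_k$ induces an SG $G'$, and the same strategy wins $\Lambda_k(G')$ almost surely from every vertex of $Z_k$. By Lemma 11, there is a positional $\tau$ such that $G'[\tau]$ has no tower of height $k+1$, and therefore no taller one. Extend $\tau$ arbitrarily to $G$. Only vertices of $Z_k$ are reachable from $v$ in $G[\tau]$, so $\kappa(v)\le k$. ∎

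## 5. Extracting Strategies that Respect a Floor

Assume that $\sum_t\varepsilon_t^{k+1}<\infty$, so that $\varepsilon_t\to0$. The following procedure plays the level game against checks that it schedules itself.

> **FloorExtract**$(G,p,k,\varepsilon)$
>
> 1. Compute a positional strategy $\theta$ of Even in $\Lambda_k(G)$ that is positive winning wherever possible (Theorem 1).
> 2. Choose an infinite set $R\subseteq\mathbb N$ with $\sum_{t\in R}\varepsilon_t<\infty$, and set $m\gets d$.
> 3. At each time $t$, with the token at $v$:
>    - If $t\in R$, set $m\gets d$.
>    - If $v\in V_\square$, let $w$ be the successor announced by $\theta$ at $[v,m]$. Give every other successor probability $\varepsilon_t$, and give $w$ the remainder.
>    - Set $m\gets\min(m,p(v))$.

The successor $w$ receives probability at least $1/\Delta$, so the resulting strategy $\sigma$ respects $\varepsilon$.

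We view step $t$ as a round of $\Lambda_k(G)[\theta]$. It has a check if $t\in R$, and a slip if Even moves to a successor other than $w$. This is a legal round unless it has a slip of level $0$. We must therefore show that such slips are rare.

Let $f(s)$ be the infimum, over Odd's strategies, of Even's winning probability from the vertex $s$ of $\Lambda_k(G)[\theta]$. It has three properties.

- At $\langle v,m\rangle$, it is positive exactly when $v\notin Z_k$.
- It does not decrease along Odd's edges or those chosen by $\theta$. At a Random vertex it equals the average over the successors.
- It vanishes on every odd EC, since Odd can stay there and make all its vertices recur.

Fix a strategy of Odd and a history $v_0\ldots v_n$, and consider the play that continues this history under $\sigma$. Call round $t\ge n$ *active* if none of $v_n,\ldots,v_t$ lies in $Z_k$. Put
$$\delta_n=\varepsilon_n+\sum_{t\in R,\ t\ge n}\varepsilon_t+\sum_{t\ge n}\varepsilon_t^{k+1}.$$
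Then $\delta_n$ is finite and tends to zero.

**Lemma 13.** *There is a constant $M$, independent of $n$, the history, and Odd's strategy, such that the expected number of active rounds with a slip of level $0$ is at most $M\delta_n$.*

*Proof.* For $0\le j\le k$, define
$$B_j=\sum_{t\ge n}\varepsilon_t^{j+1}\Pr[\text{round } t\text{ is active and has level at most } j].$$
Clearly $B_k\le\delta_n$. Given the history up to $v_t$, which determines the level of round $t$, a slip has probability at most $\Delta\varepsilon_t$. The expectation in the statement is therefore at most $\Delta B_0$. It remains to bound $B_j$ in terms of $B_{j+1}$ for $j<k$.

Obtain $N_j$ from $\Lambda_k(G)[\theta]$ by deleting Odd's options to call a check and to declare a slip of level at most $j+1$. Let $F_j$ consist of Even's vertices $[v,m]$ with $v\notin Z_k$ at which $\theta$ announces a level at most $j$.

An EC of $N_j$ that meets $F_j$ contains an odd priority at most $D+2j+1$. All its even priorities are at least $D+2j+2$. It is therefore odd, which is impossible because $f>0$ on $F_j$. By Lemma 4, runs in $N_j$ visit $F_j$ at most $K_j$ times in expectation, for some constant $K_j$.

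Call an active round a *break* if it has a check or a slip of level at most $j+1$. The other active rounds form blocks, each beginning at time $n$ or just after a break. Conditionally on the history at its start, a block is a run in $N_j$. It thus contains at most $K_j$ rounds of level at most $j$ in expectation.

Charge each break, and the block following it, to the time of that break. Since the weights are nonincreasing,
$$B_j\le (K_j+1)\Big(\varepsilon_n^{j+1}+\sum_{t\ge n}\varepsilon_t^{j+1}\Pr[\text{round } t\text{ is a break}]\Big).$$
The first term and the times in $R$ contribute at most $\delta_n$ inside the parentheses. For $t\notin R$,
$$\Pr[\text{round } t\text{ is a break}]\le\Delta\varepsilon_t\Pr[\text{round } t\text{ is active and has level at most } j+1].$$
Hence $B_j\le(K_j+1)(\delta_n+\Delta B_{j+1})$. Descending induction on $j$ completes the proof. ∎

**Theorem 14.** *Let $\varepsilon$ be a floor with $\sum_t\varepsilon_t^{k+1}<\infty$, and let $\sigma$ be given by FloorExtract. For every initial vertex $v$ and every strategy of Odd:*

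1. *almost every path that never visits $Z_k$ satisfies $\varphi$;*
2. *if $v\notin Z_k$, then with positive probability the path never visits $Z_k$.*

*Proof.* (1) By Lemma 13 with $n=0$, almost every such path has finitely many slips of level $0$. A suffix of it is then a play of $\Lambda_k(G)[\theta]$. By Theorem 2, the recurring vertices of this play almost surely form an EC. This EC contains a vertex with $f>0$, so it is even. The play has infinitely many checks, so its underlying path satisfies $\varphi$.

(2) Let $c$ be the least positive value of $f$, and choose $n$ with $M\delta_n\le c/2$. From a vertex outside $Z_k$, the next vertex is outside $Z_k$ with probability at least $1/\Delta$, by the properties of $f$. So with positive probability $v_0,\ldots,v_n$ all avoid $Z_k$. Condition on any such history.

For $t\ge n$, let $Y_t$ be the value of $f$ at the start of round $t$ if that round is active, and let $Y_t=0$ otherwise. Only a slip of level $0$ can lower the conditional expectation of $Y_t$, and such a slip lowers $Y_t$ by at most one. Lemma 13 gives
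$$\Pr[\text{round } t\text{ is active}]\ \ge\ \mathbb E[Y_t]\ \ge\ c-M\delta_n\ \ge\ c/2$$
for all $t\ge n$. These events decrease with $t$, so all of them hold with probability at least $c/2$. ∎

We can now answer the question of the introduction.

**Theorem 15 (Main Theorem).** *Let $G$ be an SG with a parity objective, $v$ a vertex, and $\varepsilon$ a floor.*

1. *Some strategy respecting $\varepsilon$ is positive winning from $v$ if and only if*
$$\kappa(v)=\infty\quad\text{or}\quad\sum_t\varepsilon_t^{\kappa(v)}<\infty.$$
2. *Some strategy respecting $\varepsilon$ is almost-sure winning from $v$ if and only if*
$$\kappa^*(v)=\infty\quad\text{or}\quad\sum_t\varepsilon_t^{\kappa^*(v)}<\infty.$$

*A finite exponent is at most $|V_\square|$. When the exponent is infinite, the uniform strategy wins in the corresponding sense.*

*Proof.* Necessity is Theorem 9, and the bound is Proposition 8.

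Suppose the relevant exponent is finite and its series converges. The exponent is then positive, so write it as $k+1$. In case 1, Theorem 12 gives $v\notin Z_k$, and the two parts of Theorem 14 show that $\sigma$ is positive winning. In case 2, no vertex reachable from $v$ lies in $Z_k$, and the first part shows that $\sigma$ is almost-sure winning.

For an infinite exponent, let Even play uniformly, which turns her vertices into Random vertices. By Theorem 1 it suffices to consider positional strategies $\tau$ of Odd. Each of them yields a finite Markov chain on $G[\tau]$. If $\kappa(v)=\infty$, this chain reaches an even bottom EC with positive probability, by Proposition 8. If $\kappa^*(v)=\infty$, every reachable bottom EC is even, because $\kappa$ is finite on an odd one. ∎

For instance, when the exponent is a positive integer $h$, the floor $\varepsilon_t=\Delta^{-1}(t+1)^{-\gamma}$ is compatible with winning exactly when $\gamma>1/h$.

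Monotonicity cannot be dropped. In $\Gamma_2$, take $\varepsilon_t=1/2$ for even $t$ and $\varepsilon_t=2^{-t}$ for odd $t$, and let Even climb the ladder with probability exactly $\varepsilon_t$. Since $\sum_t\varepsilon_t\varepsilon_{t+1}<\infty$, she almost surely makes two consecutive climbs only finitely often. She thus wins almost surely, although $\sum_t\varepsilon_t^2=\infty$.

## 6. Computing the Exponents

### 6.1. Reduction to Parity Games

**Theorem 16.** *For every $k\ge0$, we have $\kappa(v)>k$ if and only if $v\notin Z_k$. Hence $\kappa$, $\kappa^*$, and the strategies $\theta$ needed for Theorem 15 can be computed by solving $|V_\square|+1$ deterministic parity games of polynomial size.*

*Proof.* One direction is Theorem 12. For the other, take $\varepsilon_t=\Delta^{-1}(t+1)^{-2/(2k+1)}$. Then $\sum_t\varepsilon_t^{k+1}$ converges and $\sum_t\varepsilon_t^k$ diverges. If $v\notin Z_k$, Theorem 14 gives a positive winning strategy that respects this floor, and Theorem 9 gives $\kappa(v)>k$.

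By Proposition 8 it suffices to solve $\Lambda_k(G)$ for $0\le k\le|V_\square|$, using Theorem 1. The values of $\kappa^*$ follow by graph reachability. ∎

The computation therefore takes quasi-polynomial time by [19]. It takes polynomial time with the recently announced polynomial algorithms for parity games (see [20]), on which nothing else here depends.

### 6.2. Reduction from Parity Games

General parity games arise even when winning $G$ itself is trivial.

**Theorem 17.** *Let $k\ge1$. Let $H$ be a deterministic parity game with $n$ vertices, out-degree at most two, priorities in $\{0,\ldots,2k-1\}$, and initial vertex $u_0$. One can construct a deterministic co-Büchi game $G$ of size $O(k^2n)$ and a vertex $v$ such that*
$$\text{Even wins } H \text{ from } u_0\iff\kappa(v)>k\iff\kappa^*(v)>k.$$

*Proof.* Subdivide each edge of $H$ by an Odd vertex of priority $2k-1$. This preserves the winner and puts an odd priority on every cycle. Let $U$ be the resulting vertex set and $q$ its priority function.

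The game $G$ contains $U$, with the same owners, and an Odd vertex $x$ of priority $1$. All other vertices have priority $2$. Each $u\in U$ receives its own gadget with an entry $\mathrm{in}(u)$. All new gadget vertices belong to Even.

- **Delay.** If $q(u)=2j$, add $a_k,\ldots,a_{j+1}$ and write $a_j=u$. Each $a_i$ with $i>j$ has edges to $a_k$ and $a_{i-1}$. The entry is $a_k$.
- **Hazard.** If $q(u)=2j+1$, add $b_j,\ldots,b_0$ and write $b_{-1}=x$. Each $b_i$ with $i\ge0$ has edges to $u$ and $b_{i-1}$. The entry is $b_j$.

An Odd vertex $u$ has an edge to $\mathrm{in}(w)$ for each successor $w$ in $H$. For an Even vertex $u$ with successors $w$ and $w'$, possibly equal, build a grid of Even vertices $c_{r,s}$ for $0\le r,s<k$, with $c_{0,0}=u$. Each $c_{r,s}$ has edges to $c_{r+1,s}$ and $c_{r,s+1}$, where $c_{k,s}=\mathrm{in}(w)$ and $c_{r,k}=\mathrm{in}(w')$. Finally, $x$ has one edge, to $v=\mathrm{in}(u_0)$.

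Odd's positional strategies in $G$ correspond to those in $H$. Under each of them, every vertex can reach $x$, and hence $v$.

*Suppose Even wins $H$ from $u_0$.* Fix a positional $\tau$. Together with her positional winning strategy, it leads from $u_0$ to a cycle $Q$. The least priority on $Q$ is some $2j$, attained at a vertex $y$. For $j<i\le k$, let $S_i=\{a_k,\ldots,a_i\}$ in the gadget of $y$. For $0\le i\le j$, let $S_i$ contain each $u\in Q$ together with:

- its whole delay gadget, if $q(u)$ is even;
- the vertices $b_{j'},\ldots,b_{j'-(j-i)}$, if $q(u)=2j'+1$, where necessarily $j'\ge j$;
- the grid vertices $c_{r,s}$ with $s\le j-i$, if $u$ belongs to Even, where by symmetry $w$ is its successor on $Q$.

These sets are nested and strongly connected. Raising $j-i$ by one adds exactly the missing successors in the hazards and grids, and $E(S_{j+1})$ consists of $y$ and its delay gadget. Thus $E(S_i)\subseteq S_{i-1}$ for all $i\ge1$. Since $x\notin S_0$, this is a tower of height $k+1$, and it is reachable from every vertex. So $\kappa^*(v)>k$.

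*Suppose Odd wins $H$ from $u_0$,* with a positional strategy $\tau$. Assume that a tower $S_0,\ldots,S_k$ is reachable from $v$ in $G[\tau]$. Then $x\notin S_0$.

We first find $i$ and $u\in S_i\cap U$ with $q(u)\le2i$. If $S_k$ meets $U$, take $i=k$. Otherwise $S_k$ lies in the delay gadget of some $u$, say with $q(u)=2j$, and contains $a_k$. The tower condition gives $a_{k-1}\in S_{k-1},\ldots,u=a_j\in S_j$, so take $i=j$.

A cycle through $u$ in $S_i$ projects to a closed walk of $H[\tau]$ that is reachable from $u_0$. Its least priority is therefore an odd number $2j'+1\le2i$. The cycle passes through the corresponding entry, so $b_{j'}\in S_i\subseteq S_{j'+1}$. The tower condition now gives $b_{j'-1}\in S_{j'},\ldots,b_{-1}\in S_0$. Since $b_{-1}=x$, this is a contradiction. Hence $\kappa^*(v)\le\kappa(v)\le k$. ∎

## 7. Strategies Comparison: Templates and Memory

### 7.1. Strategies that Follow Templates

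We first note that the damping rule of [1], as stated, does not enforce co-liveness. In $\Gamma_1$, take the winning template $(\emptyset,\emptyset,\{(u_1,x)\})$, and let Odd always move from $o$ to $u_1$. After $n$ uses, the co-live edge has probability $\alpha^n/(1+\alpha^n)$ at every visit until it is used again. For $0<\alpha<1$, it is therefore almost surely used infinitely often, and Even loses.

Giving the co-live edge a probability that is summable over time repairs this. On ladders, no choice of template and extraction procedure does better.

**Proposition 18.** *Let $\varepsilon$ be a floor for $\Gamma_h$ with $\sum_t\varepsilon_t=\infty$. Suppose a strategy respecting $\varepsilon$ satisfies $\psi_T$ almost surely from $o$ against every strategy of Odd. Then $T$ is neither almost-sure nor positive winning.*

*Proof.* Fix $i$, and let Odd always play $o\to g\to u_i$. Then $u_i$ is visited at least once in every $h+3$ steps. By monotonicity, the sum of $\varepsilon_t$ over these visits diverges. By Theorem 2, both edges out of $u_i$ are almost surely used infinitely often. As $i$ was arbitrary, $P=C=\emptyset$.

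The uniform strategy therefore satisfies $\psi_T$ almost surely. If Odd always moves from $o$ to $u_1$, this strategy satisfies $\varphi$ with probability zero. Yet Even wins surely from $o$ by never climbing, so $T$ is not winning in either sense. ∎

Thus following a winning template in $\Gamma_h$ requires $\sum_t\varepsilon_t<\infty$, whereas winning requires only $\sum_t\varepsilon_t^h<\infty$.

### 7.2. Strategies without a Register

FloorExtract uses the time, the current vertex, and a register with $d+1$ values. The first two alone do not suffice in general.

**Proposition 19.** *There are a deterministic game with four vertices, an initial vertex, and a floor with the following property. Some strategy respecting the floor is almost-sure winning, but no strategy respecting it that depends only on the time and the current vertex is even positive winning.*

*Proof.* Consider the following game, started at $o$, with $\varepsilon_t=1/(t+2)$.

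| Vertex | Owner | Priority | Successors |
|---|---|---|---|
| $o$ | Odd | 4 | $o,\ u$ |
| $u$ | Even | 3 | $o,\ g$ |
| $g$ | Even | 2 | $o,\ x$ |
| $x$ | Odd | 1 | $o$ |

If $\tau(o)=o$, then $\{o\}$ is an even bottom EC. Otherwise $\{o,u,g\}\supseteq\{o,u\}$ is a tower and the only bottom EC is odd. So $\kappa^*=2$, and Theorem 15 gives an almost-sure winning strategy that respects $\varepsilon$.

Now let a strategy respecting $\varepsilon$ move from $u$ to $g$ with a probability $q_t$ that depends only on $t$.

If $\inf_tq_t>0$, Odd always moves to $u$. Then $u$ is visited at least once every four steps, and a visit at time $t$ leads on to $x$ with probability at least $q_t\varepsilon_{t+1}$. By Theorem 2, priority $1$ recurs almost surely.

If $\inf_tq_t=0$, choose positive times $t_1<t_2<\cdots$, at least four apart, with $\sum_iq_{t_i}<\infty$. Odd waits at $o$ so that $u$ is visited exactly at these times. Almost surely $g$ is visited only finitely often, and the least recurring priority is $3$. ∎

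## 8. Conclusion

We determined which nonincreasing probability floors are compatible with almost-sure and positive winning in finite stochastic parity games. The answer is the summability of a single integer power, unless the uniform strategy already wins. That power is the height of the tallest tower that Odd cannot prevent. Level games compute it and yield strategies that attain it, while winning templates can fall short by an arbitrarily large power.

Two questions remain. One is whether templates can be enriched with levels so that they attain the optimal exponent and still compose easily. The other is the complexity of the problem when each edge $e$ has its own floor $\varepsilon_t^{c(e)}$, with $c(e)$ given in binary.
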